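\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\zm}{\zeta_{\min}}
\newcommand{\reg}{\mathit{regret}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ind}{\mathbf 1}

\title{The Lasso Bandit with Missing Covariates:\\ A Corrected Regret Bound with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jang, Nepper, Chevrette, Handelsman and Hero state that their lasso bandit with missing covariates has regret $O(\zm^{-2}\sqrt{s_0T\log(dT)})$, where $\zm$ is the smallest probability of observing a covariate. This statement is false: under their assumptions, every policy can be made to incur regret of order $(1-\zm)T$. We give a short proof that their bound holds once a term of this order is added. Against an oracle that also sees only the masked contexts, we prove the stated rate for two arms with symmetric contexts, and we show that it fails in general. The proof of the upper bounds uses only the Azuma--Hoeffding inequality and needs no eigenvalue condition on any sample matrix.
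\end{abstract}

\section{Introduction}

In a sparse linear contextual bandit, a learner chooses among $K$ arms in each of $T$ rounds. The mean reward of an arm is a linear function of its $d$ covariates, only $s_0$ of which matter. Jang et al.~\cite{jang} let each covariate be missing at random and propose the sparse agnostic with missingness (SAM) bandit. Their main result, Theorem~5.1 of \cite{jang}, asserts that with probability at least $1-c_0d^{-c_1}$,
\begin{equation}\label{eq:claim}
\sum_{t=1}^T\reg(t)=O\Big(\zm^{-2}\sqrt{s_0T\log(dT)}\Big).
\end{equation}
The arXiv version contains no proof.

\emph{We do not prove \eqref{eq:claim} in its stated generality, because it is false.} The regret is measured against an oracle that sees the missing entries, and no learner can keep up with it (Proposition~\ref{prop:any}). We prove instead that SAM satisfies \eqref{eq:claim} with an extra term $\sqrt{s_0}\,(1-\zm)T$, whose dependence on $\zm$ and $T$ is optimal (Theorem~\ref{thm:main}(a)). It follows that \eqref{eq:claim} is valid under the assumptions of \cite{jang} exactly in the range
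\begin{equation}\label{eq:range}
\zm^2(1-\zm)=O\Big(\sqrt{\log(dT)/T}\Big).
\end{equation}

One might try to save \eqref{eq:claim} by hiding the missing entries from the oracle too. This works at every level of missingness for two arms with symmetric contexts (Theorem~\ref{thm:main}(b)). It does not work in general (Proposition~\ref{prop:sam}), because the pulled arm depends on the masks, and this biases the estimator.

The proof is short because the estimator already lies in an $\ell_1$ ball. On that ball, the error of the sample covariance matrix is just more noise in the gradient, and the penalty absorbs it. The lasso argument can then be run once, on the population matrix. No restricted eigenvalue or compatibility condition has to be established for a sample matrix, and non-convexity plays no role.

\subsection{Related Work}

\textbf{Sparse linear contextual bandits:}
The closest complete proof that we know is that of Oh, Iyengar and Zeevi \cite{oh}, for fully observed contexts; see also \cite{ichikawa}. It builds on \cite{bastani} and combines an oracle inequality for the sample Gram matrix, a Bernstein-type bound for that matrix, and a transfer of the compatibility constant after a burn-in period. We avoid the last two steps and use the oracle inequality only at the population level. The price is a penalty that grows with the radius of the ball, which is an input of SAM but not of the algorithm in \cite{oh}. The first half of the proof of Lemma~\ref{lem:cover} is the argument of \cite{oh}. We have not seen the second half, which handles the masks, elsewhere.

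\textbf{Missing data in regression:}
The adjusted lasso is due to Loh and Wainwright \cite{lw12}, whose analysis rests on restricted eigenvalue conditions for the adjusted matrix. We follow \cite{lw15} in working with stationary points. Paying for an entrywise matrix error with the $\ell_1$ norm of the parameter is the idea behind the selectors of Rosenbaum and Tsybakov \cite{rt}. The cone argument is standard \cite{vdg}.

\textbf{Bandits with imperfect contexts:}
It is known that noisy or masked contexts can force linear regret against a fully informed oracle \cite{kim,guo,dasarathy}. Guo, Xu and Murphy \cite{guo} also show that a measurement error correction can be inconsistent when the action depends on the error. Our counterexamples exhibit these two known effects within the assumptions of \cite{jang}.

\section{Problem Setup}

\textbf{Missing covariates:}
Let $K,d\ge2$. The context in round $t$ is a matrix $X_t\in\R^{K\times d}$ with rows $X_{t,i}$. The learner sees the masks $U_{t,i}\in\{0,1\}^d$ and the rows $Z_{t,i}=X_{t,i}\odot U_{t,i}$. The entries $U_{t,ij}\sim\mathrm{Ber}(\zeta_j)$ are independent of each other and of the contexts, and $\zm=\min_j\zeta_j>0$. We write $\odot$ and $\oslash$ for entrywise product and quotient. Pulling arm $a_t$ yields the reward
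\[
\hat r_t=X_{t,a_t}\beta^*+\varepsilon_t ,
\]
where $\beta^*$ has support $S_0$ of size $s_0\ge1$. The $\sigma$-field $\F_t$ contains everything in the first $t$ rounds, observed or not.

\textbf{Regret:}
Put $W_{t,i}=Z_{t,i}\oslash\zeta$ and
\[
\reg(t)=\max_iX_{t,i}\beta^*-X_{t,a_t}\beta^*,\qquad
\reg^\circ(t)=\max_iW_{t,i}\beta^*-W_{t,a_t}\beta^*.
\]
The first quantity is the regret of \cite{jang}. The second compares the learner with the \emph{plug-in oracle}, which knows $\beta^*$ and $\zeta$ and maximizes $W_{t,i}\beta^*$. We drop the index $t$ when discussing a single round.

\section{SA Lasso bandit with missing covariates}

\subsection{Bandit with missing covariates}

For $\theta\in\R^d$, let $a(\theta)$ be the arm that maximizes $Z_i\theta$. Ties are broken at random: we draw independent uniform $\xi_1,\dots,\xi_K\in[0,1]$ and maximize $(Z_i\theta,\xi_i)$ lexicographically.

Let $M_{jj}=\zeta_j$ and $M_{jk}=\zeta_j\zeta_k$ for $j\ne k$. For a fixed arm $i$ we have $\E[U_{ij}U_{ik}]=M_{jk}$, but this can fail for the selected arm. We call $\mu\ge0$ a \emph{bias bound} if, for all $\theta,j,k$ and $a=a(\theta)$,
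\begin{equation}\label{eq:bias}
\big|\E[(U_{aj}-\zeta_j)X_{aj}X_{ak}]\big|\le\mu,\qquad
\big|\E[(U_{aj}U_{ak}-M_{jk})X_{aj}X_{ak}]\big|\le\mu .
\end{equation}

\subsection{Lasso estimation with adjusted covariance matrix}

Let $\hat\zeta_t$ be the average of the $Kt$ masks seen up to round $t$, and form $\hat M_t$ from $\hat\zeta_t$ as $M$ is formed from $\zeta$. Set
\[
\hat\Gamma_t=\Big(\frac1t\sum_{\tau\le t}Z_{\tau,a_\tau}^\top Z_{\tau,a_\tau}\Big)\oslash\hat M_t,\qquad
\hat\gamma_t=\Big(\frac1t\sum_{\tau\le t}Z_{\tau,a_\tau}^\top\hat r_\tau\Big)\oslash\hat\zeta_t .
\]
The estimate $\hat\beta_t$ minimizes $\frac12\beta^\top\hat\Gamma_t\beta-\langle\hat\gamma_t,\beta\rangle+\eta_t\norm\beta_1$ over $\norm\beta_1\le R$. We use only its feasibility and the first-order condition
\begin{equation}\label{eq:stat}
\langle\hat\Gamma_t\hat\beta_t-\hat\gamma_t,\ \hat\beta_t-\beta\rangle\le\eta_t\big(\norm\beta_1-\norm{\hat\beta_t}_1\big)\qquad\text{whenever }\norm\beta_1\le R.
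\end{equation}
Every local minimizer satisfies \eqref{eq:stat}: move from $\hat\beta_t$ toward $\beta$ and use the convexity of the norm.

\section{Algorithm}

SAM takes inputs $\eta$ and $R$ and starts from $\hat\beta_0=0$ and $\hat\zeta_0=(1,\dots,1)$. In round $t$ it does the following.
\begin{enumerate}
\item Observe $Z_t$ and $U_t$, pull $a_t=a(\hat\beta_{t-1}\oslash\hat\zeta_{t-1})$, and observe $\hat r_t$.
\item Update $\hat\zeta_t$, $\hat\Gamma_t$ and $\hat\gamma_t$.
\item Compute $\hat\beta_t$ with the penalty $\eta_t=\eta\sqrt{\big(4\log(t\zm^2)+\log d\big)/(t\zm^2)}$.
\end{enumerate}
In early rounds these formulas may be undefined, and we then use the weight vector $0$. The pseudocode of \cite{jang} refreshes $\hat\zeta$ just before the pull. We refresh it just after, so that the weight vector is $\F_{t-1}$-measurable. Theorem~\ref{thm:main} uses this convention, while both counterexamples hold under either order.

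\section{Regret analysis under missing data}

The assumptions are those of \cite{jang}. Where that paper is informal, we take the precise form from \cite{oh}. Let $\Sigma=\frac1K\E[X^\top X]$ and $\norm v_\Sigma^2=v^\top\Sigma v$.

\medskip\noindent\textbf{A1 (Boundedness):} $\norm{X_{t,i}}_2\le x_{\max}$ and $\norm{\beta^*}_2\le b$. We take $R=b\sqrt{s_0}$, so that $\norm{\beta^*}_1\le R$.

\smallskip\noindent\textbf{A2 (Contexts and noise):} $X_t$ has density $p$, the pair $(X_t,U_t)$ is independent of $\F_{t-1}$, and $\E[e^{\lambda\varepsilon_t}\mid\F_{t-1},X_t,U_t,a_t]\le e^{\lambda^2\sigma^2/2}$ for all $\lambda$.

\smallskip\noindent\textbf{A3 (Compatibility):} $\phi_0\norm{v_{S_0}}_1\le\sqrt{s_0}\,\norm v_\Sigma$ whenever $\norm{v_{S_0^c}}_1\le3\norm{v_{S_0}}_1$, where $\phi_0>0$.

\smallskip\noindent\textbf{A4 (Relaxed symmetry):} $p(-x)\le\nu p(x)$ for all $x$.

\smallskip\noindent\textbf{A5 (Balanced covariance):} There is $C_X\ge1$ such that, for every $\beta$, every ordering $(i_1,\dots,i_K)$ of the arms and every $1<k<K$, the event $B=\{X_{i_1}\beta<\dots<X_{i_K}\beta\}$ satisfies
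\[
\E[X_{i_k}^\top X_{i_k}\ind_B]\preccurlyeq C_X\,\E[(X_{i_1}^\top X_{i_1}+X_{i_K}^\top X_{i_K})\ind_B].
\]

In this section we rescale so that $x_{\max}=1$. Then
\begin{equation}\label{eq:s0}
\phi_0^2\le s_0\le\phi_0^{-2}.
\end{equation}
For the first inequality, apply A3 to a coordinate vector in $S_0$. For the second, square A3 and average over independent random signs on $S_0$, which gives $\phi_0^2s_0^2\le s_0\operatorname{tr}\Sigma\le s_0$.

Write $\omega_t=\sqrt{\log(dt)/t}$. This sequence is non-increasing, and $\sum_{t\le T}\omega_t\le2T\omega_T$. Given a bias bound $\mu$, we run SAM with
\begin{equation}\label{eq:eta}
\eta=60(R+\sigma)(1+\mu/\omega_T)/\zm .
\end{equation}

\begin{theorem}[SA Lasso bandit with missing values, corrected]\label{thm:main}
Under A1--A5, each of the following holds with probability at least $1-5d^{-2}$.
\begin{enumerate}
\item[(a)] With $\mu=4K(1-\zm)$,
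\[
\sum_{t=1}^T\reg(t)=O\Big(\zm^{-2}\sqrt{s_0T\log(dT)}+\sqrt{s_0}\,(1-\zm)T\Big).
\]
\item[(b)] If $K=2$ and $\nu=1$, then with $\mu=0$,
\[
\sum_{t=1}^T\reg^\circ(t)=O\Big(\zm^{-2}\sqrt{s_0T\log(dT)}\Big).
\]
\end{enumerate}
The implied constants depend only on $K,\nu,C_X,\phi_0,b$ and $\sigma$.
\end{theorem}

Explicitly, the constants are $C(R+\sigma)/\phi_0$ in (a) and $C(R+\sigma)\sqrt{s_0}/\phi_0^2$ in (b), where $C$ depends only on $K,\nu,C_X$ and is exponential in $K$. The Euclidean bounds in A1 serve only to remove $R$ and $s_0$ from these expressions, through \eqref{eq:s0}. The explicit bounds need just $|X_{t,ij}|\le1$ and $\norm{\beta^*}_1\le R$. When $\mu=0$, the input $\eta$ does not depend on $T$.

\subsection{The selected arm}

\begin{lemma}[Bias]\label{lem:bias}
The number $4K(1-\zm)$ is a bias bound. If $K=2$ and $\nu=1$, so is $0$.
\end{lemma}

\begin{proof}
Let $V_i$ be $U_{ij}$ or $U_{ij}U_{ik}$. It is a Bernoulli variable with mean $m\ge\zm^2$, so
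\[
\big|\E[(V_a-m)X_{aj}X_{ak}]\big|\le\sum_i\E|V_i-m|=2Km(1-m)\le4K(1-\zm).
\]
If $K=2$ and $\nu=1$, the map $(X,U,\xi)\mapsto(-X,U,1-\xi)$ preserves the law and the products $X_{ij}X_{ik}$, and it swaps the selected arm. The expectation therefore equals $\frac12\sum_i\E[(V_i-m)X_{ij}X_{ik}]=0$.
\end{proof}

Assumption A5 ranks all arms by one vector, whereas SAM ranks arm $i$ by its own vector $\theta\odot U_i$. The next lemma bridges this gap.

\begin{lemma}[Coverage]\label{lem:cover}
Let $\rho=2\nu KC_X$ and $\kappa=\rho^K$. For every $\theta$, the arm $a=a(\theta)$ satisfies $\E[X_a^\top X_a]\succcurlyeq\Sigma/\kappa$.
\end{lemma}

\begin{proof}
Fix $v$ with $\norm v_\Sigma>0$, and put $q_i=(X_iv)^2$ and $Q=\sum_i\E q_i=K\norm v_\Sigma^2$. Say that $i$ \emph{leads under} $\beta$ if $X_i\beta\ge X_k\beta$ for all $k$. For every $\beta$,
\begin{equation}\label{eq:lead}
\sum_i\E\big[q_i\ind(i\text{ leads under }\beta)\big]\ge Q/\rho .
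\end{equation}
This is trivial for $\beta=0$. Otherwise there are almost surely no ties, and summing A5 over orderings and ranks gives $Q\le KC_X\E[q_{\rm top}+q_{\rm bottom}]$. The map $X\mapsto-X$ exchanges top and bottom, so $\E q_{\rm bottom}\le\nu\,\E q_{\rm top}$ by A4. As $\nu\ge1$, this proves \eqref{eq:lead}.

Now fix $X$ and $i$. Call a mask $u$ \emph{favorable} if $i$ leads under $\theta\odot u$, and let $p_i=p_i(X)$ be the probability that a random mask is favorable. With probability $p_i^K$, all of $U_1,\dots,U_K$ are favorable. Given this event, the pairs $(X_i(\theta\odot U_k),\xi_k)$, $k=1,\dots,K$, are i.i.d.\ and distinct, so the $i$-th is the largest with probability $1/K$. In that case arm $i$ is pulled, because $X_i(\theta\odot U_k)\ge Z_k\theta$ for all $k$, with equality for $k=i$. Hence $\P(a=i\mid X)\ge p_i^K/K$.

Averaging \eqref{eq:lead} over $\beta=\theta\odot u$ gives $\sum_i\E[q_ip_i]\ge Q/\rho$. Jensen's inequality with the weights $q_i/Q$ then yields
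\[
\E q_a\ge\frac1K\sum_i\E[q_ip_i^K]\ge\frac QK\,\rho^{-K}=\norm v_\Sigma^2/\kappa.\qedhere
\]
\end{proof}

\subsection{Estimation error}

We use the Azuma--Hoeffding inequality in the following form. If $(D_\tau)$ is adapted and $\E[e^{\lambda D_\tau}\mid\F_{\tau-1}]\le e^{\lambda^2c^2/2}$ for all $\lambda$, then
\begin{equation}\label{eq:azuma}
\P\Big(\Big|\frac1t\sum_{\tau\le t}D_\tau\Big|>3c\,\omega_t\Big)\le2(dt)^{-9/2}.
\end{equation}
The hypothesis holds for $D_\tau=Y_\tau-\E[Y_\tau\mid\F_{\tau-1}]$ whenever $Y_\tau$ lies in a fixed interval of length $2c$.

Call $t\le T$ \emph{late} if $12\omega_t\le\zm^2$. A late $t$ satisfies $t\ge\zm^{-4}$, so $\sqrt t\le t\zm^2\le t$. Therefore
\begin{equation}\label{eq:pen}
\eta\,\omega_t/\zm\le\eta_t\le2\eta\,\omega_t/\zm .
\end{equation}

\begin{lemma}[Estimation]\label{lem:est}
Let $\Delta_t=\hat\beta_t-\beta^*$. With probability at least $1-4.5d^{-2}$, every late $t$ satisfies $\norm{\hat\zeta_t-\zeta}_\infty\le3\omega_t$, $\min_j\hat\zeta_{t,j}\ge\zm^2/2$, and
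\[
\norm{\Delta_t}_\Sigma\le\frac{3\kappa\sqrt{s_0}}{2\phi_0}\,\eta_t,\qquad
\norm{\Delta_t}_1\le\frac{6\kappa s_0}{\phi_0^2}\,\eta_t .
\]
\end{lemma}

\begin{proof}
Apply \eqref{eq:azuma} to the centered versions of $Z_{aj}Z_{ak}$, $Z_{aj}X_{ak}$ and $\frac1K\sum_iU_{ij}$ with $c=1$, and to $Z_{aj}\varepsilon$ with $c=\sigma$. There are at most $3d^2$ such sequences. All the bounds hold for all $t$ except with probability $6d^2\sum_t(dt)^{-9/2}\le4.5d^{-2}$. Assume that they hold, fix a late $t$, and drop it from the estimates. Put
\[
\bar\Sigma=\frac1t\sum_{\tau\le t}\E[X_{\tau,a_\tau}^\top X_{\tau,a_\tau}\mid\F_{\tau-1}].
\]
Its entries lie in $[-1,1]$, and $\bar\Sigma\succcurlyeq\Sigma/\kappa$ by Lemma~\ref{lem:cover}.

We have $|\hat\zeta_j-\zeta_j|\le3\omega_t$ and $|\hat M_{jk}-M_{jk}|\le6\omega_t$. Thus all entries of $\hat M$, including $\hat\zeta_j=\hat M_{jj}$, are at least $\zm^2/2$. By \eqref{eq:bias}, the time averages of $Z_{aj}Z_{ak}$ and $Z_{aj}X_{ak}$ are within $3\omega_t+\mu$ of $M_{jk}\bar\Sigma_{jk}$ and $\zeta_j\bar\Sigma_{jk}$ respectively. Hence
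\[
\hat M_{jk}\,|\hat\Gamma_{jk}-\bar\Sigma_{jk}|\le9\omega_t+\mu,\qquad
\hat\zeta_j\,|\hat\gamma_j-(\bar\Sigma\beta^*)_j|\le R(6\omega_t+\mu)+3\sigma\omega_t .
\]
Since $\norm{\hat\beta}_1\le R$, it follows that
\[
\norm{\hat\Gamma\hat\beta-\hat\gamma-\bar\Sigma\Delta}_\infty\le30(R+\sigma)(\omega_t+\mu)/\zm^2\le\eta_t/2,
\]
where the last step uses \eqref{eq:eta}, \eqref{eq:pen} and $\omega_t\ge\omega_T$. Now \eqref{eq:stat} with $\beta=\beta^*$ gives
\[
\frac{\norm\Delta_\Sigma^2}{\kappa}\le\Delta^\top\bar\Sigma\Delta
\le\frac{\eta_t}2\norm\Delta_1+\eta_t\big(\norm{\Delta_{S_0}}_1-\norm{\Delta_{S_0^c}}_1\big)
=\frac{\eta_t}2\big(3\norm{\Delta_{S_0}}_1-\norm{\Delta_{S_0^c}}_1\big).
\]
The left side is non-negative, so A3 applies to $\Delta$ and bounds the right side by $\frac32\eta_t\sqrt{s_0}\norm\Delta_\Sigma/\phi_0$. This proves the bound on $\norm\Delta_\Sigma$. The other follows from $\norm\Delta_1\le4\norm{\Delta_{S_0}}_1\le4\sqrt{s_0}\norm\Delta_\Sigma/\phi_0$.
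\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

By Lemma~\ref{lem:bias}, $\mu$ is a bias bound in both parts. Let $t$ be late and such that the conclusions of Lemma~\ref{lem:est} hold at $t$; this event is $\F_t$-measurable. Write $\E_t=\E[\,\cdot\mid\F_t]$ and $\theta=\hat\beta_t\oslash\hat\zeta_t$. In round $t+1$ the pulled arm maximizes $Z_i\theta$, so
\[
\reg(t+1)\le\sum_i|Z_i\theta-X_i\beta^*|,\qquad
\reg^\circ(t+1)\le\sum_i|Z_i\theta-W_i\beta^*|.
\]
Expanding over coordinates, and using $\E|U_{ij}/\zeta_j-1|=2(1-\zeta_j)$, we get
\[
\E_t|Z_i\theta-W_i\hat\beta_t|\le\frac{6R\omega_t}{\zm^2},\qquad
\E_t|(W_i-X_i)\hat\beta_t|\le2R(1-\zm),\qquad
\E_t|W_i\Delta_t|\le\norm{\Delta_t}_1 .
\]
Also $\sum_i\E_t|X_i\Delta_t|\le K\norm{\Delta_t}_\Sigma$ by Cauchy--Schwarz. Therefore
\begin{align*}
\E_t\,\reg(t+1)&\le K\big(\norm{\Delta_t}_\Sigma+6R\omega_t/\zm^2+2R(1-\zm)\big),\\
\E_t\,\reg^\circ(t+1)&\le K\big(\norm{\Delta_t}_1+6R\omega_t/\zm^2\big).
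\end{align*}
In any round, both conditional regrets are at most $KR$. This covers the first round. It also covers each $t$ that is not late, since then $KR\le12KR\omega_t/\zm^2$.

We now sum over $t$. By \eqref{eq:eta} and \eqref{eq:pen}, the late penalties add up to at most $240(R+\sigma)(\omega_T+\mu)T/\zm^2$. Both regrets lie in $[0,2R/\zm]$, so by \eqref{eq:azuma} passing from conditional to realized regret costs at most $3RT\omega_T/\zm$, except with probability $2d^{-9/2}\le0.5d^{-2}$. Using Lemma~\ref{lem:est} and $\sqrt{s_0}/\phi_0\ge1$, we find that each of
\begin{align*}
\sum_{t\le T}\reg(t)&\le C(R+\sigma)\frac{\sqrt{s_0}}{\phi_0}\Big(\frac{\omega_T+\mu}{\zm^2}+1-\zm\Big)T,\\
\sum_{t\le T}\reg^\circ(t)&\le C(R+\sigma)\frac{s_0}{\phi_0^2}\cdot\frac{\omega_T+\mu}{\zm^2}\,T
\end{align*}
holds with probability at least $1-5d^{-2}$. Here $T\omega_T=\sqrt{T\log(dT)}$, and \eqref{eq:s0} gives $\sqrt{s_0}\le1/\phi_0$ and $R\le b/\phi_0$. The second bound with $\mu=0$ is (b). If $\zm\ge\frac12$, the first bound gives (a), because $\mu/\zm^2\le16K(1-\zm)$. If $\zm<\frac12$, then (a) follows from $\reg(t)\le2R\le4R(1-\zm)$. \qed

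\section{Counterexamples}

Both examples have two arms, so A5 is vacuous, and both have $\varepsilon_t=0$. They exist for every $d\ge2$, with constants in A1--A4 that do not depend on $d$.

\begin{proposition}[The linear term is necessary]\label{prop:any}
Let $\zeta_1=\zm<1$. There is an instance satisfying A1--A5, with $s_0=1$, on which every policy, even one that knows $\beta^*$, has
\[
\P\Big(\sum_{t\le T}\reg(t)\ge\frac{(1-\zm)T}{108}\Big)\ge1-e^{-(1-\zm)T/144}.
\]
\end{proposition}

\begin{proof}
Let $\beta^*=e_1$. Take the entries of $X$ independent, uniform on $[-1,1]$ in the first column and on $[-d^{-1/2},d^{-1/2}]$ elsewhere. The assumptions hold with $x_{\max}=\sqrt2$, $b=1$, $\phi_0^2=\frac13$ and $\nu=1$.

The event $\{U_{11}=0,\ |X_{21}|\le\frac13\}$ has probability $(1-\zm)/3$. Given this event, $X_{11}$ is still uniform and is independent of the past and of the pulled arm. The regret is at least $\frac13$ if arm 1 is pulled and $X_{11}\le-\frac23$, or if arm 2 is pulled and $X_{11}\ge\frac23$. Hence
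\[
\P\big(\reg(t)\ge\tfrac13\mid\F_{t-1}\big)\ge\pi:=(1-\zm)/18 .
\]
The number of such rounds stochastically dominates a $\mathrm{Bin}(T,\pi)$ variable. By Chernoff's bound, it is at least $\pi T/2$ with probability at least $1-e^{-\pi T/8}$.
\end{proof}

In the range \eqref{eq:range}, Theorem~\ref{thm:main}(a) gives \eqref{eq:claim}. If instead $\zm^2(1-\zm)/\omega_T\to\infty$, then $(1-\zm)T\to\infty$, and Proposition~\ref{prop:any} contradicts \eqref{eq:claim} with probability tending to one. This includes every fixed $\zm<1$, for fixed $d$ and $T\to\infty$.

\begin{proposition}[Changing the oracle is not enough]\label{prop:sam}
Fix $R>0$. There are $\delta>0$ and an instance satisfying A1--A5 with the following property. For any penalties $\eta_t\ge0$, with probability tending to one as $T\to\infty$, SAM disagrees with the plug-in oracle in at least $\delta T$ of the first $T$ rounds. Each disagreement costs at least $\frac14$, both in $\reg^\circ(t)$ and in expected reward given $(Z_t,U_t)$.
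\end{proposition}

\begin{proof}
Let $\beta^*=e_1+e_2$, $\zeta_1=\frac12$, and $\zeta_j=1$ for $j>1$. Let $\delta\le\frac1{12}$ and $X=X^0+N$, with all entries of $X^0$ and $N$ independent. The entry $X^0_{11}$ is a fair sign. The entry $X^0_{12}$ is $\frac12$ with probability $1-\delta$ and $-\frac12$ otherwise. The other entries of $X^0$ are zero, and those of $N$ are uniform on $[-\delta/d,\delta/d]$. Then $\Sigma$ is diagonal, and the assumptions hold with $x_{\max}=2$, $b=\sqrt2$, $\phi_0^2=\frac18$ and $\nu=1/\delta$.

Here $\E[X\mid Z,U]=Z$. The gaps $(Z_1-Z_2)\beta^*$ and $(W_1-W_2)\beta^*$ have the same sign and have absolute value at least $\frac12-3\delta\ge\frac14$. This proves the last assertion.

Consider the oracle when $\delta=0$. With probability $\frac14$ it pulls a row with $Z_a=(1,\frac12)$ and reward $\frac32$. With probability $\frac12$ it pulls a row with $Z_a=(0,\frac12)$ and mean reward $\frac12$. Otherwise it pulls the zero row. Its adjusted moments, padded with zeros, are therefore
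\[
\Gamma=\begin{pmatrix}1/2&1/4\\1/4&3/16\end{pmatrix},\qquad
\gamma=\begin{pmatrix}3/4\\5/16\end{pmatrix}.
\]
For $v=e_1-2e_2$ and any $\beta$, they satisfy
\begin{equation}\label{eq:wrong}
\langle\Gamma\beta-\gamma,v\rangle=-(1+\beta_2)/8 .
\end{equation}
For $\delta>0$, the entries of the oracle's moments change by $O(\delta)$.

With probability tending to one, two things hold. First, by the strong law, $\hat\zeta_t$ and the oracle's sample moments are entrywise within $\delta$ of their means for all $t\ge T/2$. Second, by \eqref{eq:azuma}, the number of disagreements is within $o(T)$ of the sum of their conditional probabilities. Assume both, and suppose that there are fewer than $\delta T$ disagreements.

All summands are bounded. So for $T/2\le t\le T$, the entries of $\hat\Gamma_t$ and $\hat\gamma_t$ are within $C_0\delta$ of those of $\Gamma$ and $\gamma$, where $C_0$ is an absolute constant. Choose $\delta$ with $3C_0(R+1)\delta<\frac18$. If $\hat\beta_{t,2}>0$, then $\hat\beta_t+hv$ has smaller $\ell_1$ norm than $\hat\beta_t$ for small $h>0$. Then \eqref{eq:stat} gives $\langle\hat\Gamma_t\hat\beta_t-\hat\gamma_t,v\rangle\ge0$, which contradicts \eqref{eq:wrong}. Thus $\hat\beta_{t,2}\le0$ for all these $t$.

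In round $t+1$, with probability $(1-\delta)/2$ we have $U_{11}=0$ and $X^0_{12}=\frac12$, and the oracle pulls arm 1. SAM's score for arm 1 minus its score for arm 2 is then $\hat\beta_{t,2}/2$ plus a symmetric variable, so SAM pulls arm 2 with probability at least $\frac12$. A disagreement thus has conditional probability at least $\frac15$ in each of these rounds. There are therefore at least $T/10-o(T)>\delta T$ disagreements, a contradiction.
\end{proof}

\section{Conclusion}

The regret bound of \cite{jang} needs an additional term of order $(1-\zm)T$. With that term, it follows from a coverage lemma, entrywise concentration and one first-order condition. Against the plug-in oracle, the original rate holds for two arms with symmetric contexts, but SAM can have linear regret under A1--A5 alone. We leave open whether a different estimator attains the original rate against that oracle under A1--A5.

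\end{document}
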